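\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,times}
\usepackage[round]{natbib}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Xt}{\widetilde{\mathbf{X}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Ho}{\mathcal{H}_0}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Knockoffs That Never Enter:\\ Exact Null Laws and Oracle Power on the Original Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knockoff methods add fake variables to a regression, and so change the Lasso path that they are meant to calibrate. We ask whether the fake variables have to enter the fit at all. A \emph{passive} knockoff only records when it would have entered the original path. We prove that the entry times of the null variables, ranked against passive knockoffs, are exactly independent and uniform, for every sample size and every response model. For an i.i.d.\ Gaussian design, the false selections of the square-root Lasso are exactly independent Bernoulli trials when it cannot interpolate, and are dominated by such trials in general. For general designs, the knockoff+ filter with passive knockoffs has false discovery rate (FDR) at most $c_*q$, where $c_*\le 1.93$ is a random walk constant that we show cannot be lowered. For the i.i.d.\ Gaussian design, we choose the penalty of the ordinary Lasso so that the FDR is at most $q$ in finite samples and the asymptotic power equals that of the oracle of Weinstein, Barber and Cand\`es.
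\end{abstract}

\section{Introduction}

Consider an analyst who has computed the Lasso path for $n$ observations on $p$ features, and who wants to report one of the models on this path with a guarantee on the false discovery rate (FDR). The knockoff filter \citep{bc15,cfjl18} solves a neighboring problem. It appends fake features, computes a new path, and selects from that one. The fake features compete with the real ones, and the outcome is in general not a Lasso model for the data.

\citet{wbc17} measured the cost of this substitution for an i.i.d.\ Gaussian design. Their benchmark is an oracle that knows the distribution of the coefficients and stops the \emph{original} path where the limiting false discovery proportion equals $q$. Their procedure comes close to the oracle, but pays for augmenting the design and for overestimating the proportion of nulls. Later power analyses treat other statistics and other knockoffs \citep{wsbbc23,wj22}, with the knockoffs again placed inside the fit.

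In this paper we leave them outside. Given the original path, the optimality conditions tell us at what penalty any additional column would have entered. We call a knockoff used in this way \emph{passive}. The usual symmetry argument is no longer available, since a null variable bends the path when it enters and a passive knockoff does not. Nevertheless, exact distributional statements survive.

First, the null entry times, ranked against passive knockoffs, are i.i.d.\ uniform (Theorem~\ref{thm:unif}). This holds for any response model, and it covers correlated Gaussian designs. Second, for an i.i.d.\ Gaussian design, the nulls that are active when a passive knockoff has probability $t$ of violating the optimality conditions are i.i.d.\ Bernoulli($t$) (Theorem~\ref{thm:bern}, which also treats paths that end earlier). The false selections thus have the same law as under an orthogonal design, although the columns interact through the fit. Third, for arbitrary knockoffs we determine the exact worst-case FDR inflation caused by making them passive (Theorem~\ref{thm:filter}). Finally, we close the gap to the oracle. A data-dependent penalty for the ordinary Lasso controls the FDR in finite samples (Theorem~\ref{thm:rule}) and converges to the oracle penalty (Theorem~\ref{thm:power}).

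Earlier work on the unaugmented Lasso describes the \emph{mean} number or proportion of false selections. \citet{b19} and \citet{d19} approximate the mean number by a Gaussian tail probability, as in \eqref{eq:v} below. \citet{lfl24} estimate the FDR at a given penalty with nonnegative bias, which does not give control at a penalty chosen from the estimate. \citet{lkjr22} obtain exact marginal $p$-values from the conditional randomization test (CRT), and use the fact that deleting an inactive column leaves the fit unchanged; that fact is also our starting point. For CRT statistics in the Gaussian linear model, \citet{wj22} use asymptotic pairwise independence. The independent $p$-values of \citet{fttt15} test the adequacy of successive models, and not whether a given variable is null. Conditional calibration \citep{fl22} controls the FDR without augmentation, but does not return a Lasso model. The virtual dummies of \citet{kmpm26} are sampled lazily, but do enter the path. To our knowledge, neither the joint laws nor an FDR-controlling penalty that attains the oracle was known.

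Several of our tools are borrowed. Theorem~\ref{thm:unif} is in the spirit of the time-change theorem of \citet{m71}. The link between the number of active random constraints and the chance of violating a new one is central to the scenario approach in optimization \citep{cg23}; we apply it to the columns of the design, at a point where that chance is nonrandom. The constant $c_*$ appeared as an upper bound for the multilayer knockoff filter of \citet{ks19}, and our bound on the number of nulls adapts the Fourier estimator of \citet{j08}.

Section~\ref{sec:setup} recalls the oracle and defines passive entry times. Section~\ref{sec:law} derives the two exact laws, Section~\ref{sec:calib} gives the testing procedures, and Section~\ref{sec:power} compares power with the oracle. We close with a discussion.

\section{The oracle and the dual path}\label{sec:setup}

For a design $\bX\in\RR^{n\times p}$ with columns $\bX_j$ and a response $\by\ne0$, let $\widehat\bbeta(\lambda)$ minimize $\frac12\|\by-\bX\mathbf b\|^2+\lambda\|\mathbf b\|_1$. Let $\Ho$ be the set of nulls and $m=|\Ho|$. The false discovery proportion (FDP) is the fraction of selected variables that are null, the FDR is its mean, and the true positive proportion (TPP) is the fraction of nonnulls selected, with $0/0=0$.

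The oracle is defined under the following \emph{working assumptions}, which we use only for asymptotic statements. We have $\by=\bX\bbeta+\mathbf z$, where $\bX$, $\bbeta$ and $\mathbf z$ are independent, with i.i.d.\ entries distributed as $\mathcal N(0,1/n)$, $\Pi$ and $\mathcal N(0,\sigma^2)$. Here $\sigma>0$, $\EE\Pi^2<\infty$, $\PP(\Pi\neq0)=\epsilon\in(0,1)$ and $n/p\to\delta\in(0,\infty)$. Write $\Pi^*$ for $\Pi$ conditioned to be nonzero, $W$ for an independent standard normal, and $\eta_a$ for soft thresholding at $a$. Let $(\alpha,\tau)$ be the solution, defined by \citet{bm12}, of
\begin{equation}\label{eq:se}
\tau^2=\sigma^2+\tfrac1\delta\EE\big(\eta_{\alpha\tau}(\Pi+\tau W)-\Pi\big)^2,\qquad
\lambda=\alpha\tau\big(1-\tfrac1\delta\PP(|\Pi+\tau W|>\alpha\tau)\big).
\end{equation}
Set $v^\infty(\lambda)=2\Phi(-\alpha)$, $\TPP^\infty(\lambda)=\PP(|\Pi^*+\tau W|>\alpha\tau)$, and
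\[
R^\infty=(1-\epsilon)v^\infty+\epsilon\,\TPP^\infty,\qquad \FDP^\infty=(1-\epsilon)v^\infty/R^\infty .
\]

\begin{lemma}[\citealp{bm12}, Section 1; \citealp{sbc17}, Lemmas A.1 and A.2]\label{lem:amp}
Under the working assumptions, $\alpha$ and $\tau$ are positive continuous functions of $\lambda>0$, and $\alpha$ is strictly increasing. The FDP and TPP of the support of $\widehat\bbeta(\lambda)$ converge in probability to $\FDP^\infty(\lambda)$ and $\TPP^\infty(\lambda)$, uniformly on compact subsets of $(0,\infty)$.
\end{lemma}

It follows that the support size divided by $p$ tends to $R^\infty$, and the fraction of nulls selected tends to $v^\infty$, in the same sense. The oracle goes as far down the path as the level allows, that is, to
\[
\lambda_q^{\rm or}=\inf\{\lambda>0:\FDP^\infty(\lambda)\le q\}.
\]

We now return to arbitrary $\bX$ and $\by$. The scaled residual $\bth(\lambda)=(\by-\bX\widehat\bbeta(\lambda))/\lambda$ is the unique solution of the dual problem
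\begin{equation}\label{eq:dual}
\text{maximize }\ \by^\top\bth-\tfrac\lambda2\|\bth\|^2\quad\text{over}\quad\mathcal C=\{\bth:|\bX_j^\top\bth|\le1\text{ for all }j\}.
\end{equation}
Being the projection of $\by/\lambda$ on a polyhedron containing $0$, it is continuous and piecewise affine in $1/\lambda$, with finitely many pieces, and $\|\bth(\lambda)\|\le\|\by\|/\lambda$. Comparing the objectives at two penalties shows that $\|\bth(\lambda)\|$ is nonincreasing in $\lambda$. The active set $A(\lambda)=\{j:|\bX_j^\top\bth(\lambda)|=1\}$ contains the support of every Lasso solution. For any $\bx\in\RR^n$, define the \emph{passive entry time}
\[
T(\bx)=\sup\{\lambda>0:|\bx^\top\bth(\lambda)|\ge1\},\qquad\sup\emptyset=0 .
\]
Then $T_j=T(\bX_j)$ is the penalty at which variable $j$ first becomes active. A superscript $-J$ denotes a quantity computed without the columns in $J$.

\begin{lemma}\label{lem:local}
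Let $J$ be a nonempty set of variables and $\lambda_J=\max_{j\in J}T_j$.
\begin{enumerate}
\item[(a)] $A(\lambda)\cap J=\emptyset$ if and only if $|\bX_j^\top\bth^{-J}(\lambda)|<1$ for all $j\in J$, and then $\bth(\lambda)=\bth^{-J}(\lambda)$.
\item[(b)] $\lambda_J=\max_{j\in J}T^{-J}(\bX_j)$. If either of $T(\bx)$ and $T^{-J}(\bx)$ is at least $\lambda_J$, the two are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
The solution of \eqref{eq:dual} is unchanged by removing constraints that are slack at it, or by adding constraints that it satisfies. This gives (a). By (a), the set of $\lambda$ at which $\max_{j\in J}|\bX_j^\top\bth|\ge1$ is the same for both paths, and its supremum is $\lambda_J$. The paths agree for $\lambda>\lambda_J$, and by continuity also at $\lambda_J$ if it is positive. This gives (b).
\end{proof}

In particular, $T(\bx)$ is the entry time that $\bx$ would have if it were the only column added to the design.

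\section{The law of the false discoveries}\label{sec:law}

In this section and the next, $n$, $p$ and $\Ho$ are fixed, and no linear model is assumed. Let $U_1,\dots,U_p$ be uniform on $(0,1)$, independent of each other and of everything else.

\subsection{Entry times}

Suppose that we observe a variable $M$, possibly trivial, and know laws $G_j=G_j(\cdot\mid M)$ on $\RR^n$ such that
\begin{quote}
(I)\quad given $M$, $\by$ and the nonnull columns, the null columns are independent with laws $G_j$.
\end{quote}
When $\by$ depends on $\bX$ only through the nonnull columns, (I) holds in each of the following cases.
\begin{itemize}
\item The entries of $\bX$ are i.i.d.\ from a known law, as in \citet{wbc17}.
\item They are i.i.d.\ from an unknown law. Take $M$ to be the sorted columns and $G_j$ the law of a random permutation of column $j$.
\item The rows are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ known. For a diagonal $0\prec D\preceq\Sigma$, represent $\bX$ as the sum of a matrix $M$ with $\mathcal N(0,\Sigma-D)$ rows and independent noise with $\mathcal N(0,D)$ rows. Sample $M$ given $\bX$, independently of $\by$, and take $G_j=\mathcal N(M_j,D_{jj}\mathbf I)$.
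\end{itemize}
We rank variable $j$ against an unlimited supply of passive knockoffs from $G_j$:
\begin{equation}\label{eq:P}
P_j=G_j\{\bx:T(\bx)>T_j\}+U_j\,G_j\{\bx:T(\bx)=T_j\}.
\end{equation}
By Lemma~\ref{lem:local}(b), this is the CRT $p$-value for the statistic $T_j$, conditionally on $M$. All $p$ of these values are determined by a single Lasso path.

\begin{theorem}[Null entry times]\label{thm:unif}
Under (I), the variables $P_j$, $j\in\Ho$, are independent and uniform on $(0,1)$, conditionally on $M$, $\by$ and the nonnull columns.
\end{theorem}

\begin{proof}
We prove the following by induction on $|J|$, the case $J=\emptyset$ being trivial. If $\by$ and the columns outside $J$ are fixed, and the columns in $J$ are independent with arbitrary laws $G_j$, then $(P_j)_{j\in J}$ are i.i.d.\ uniform. Fix $t_j\in(0,1)$. It suffices to show that $E=\{P_j\ge t_j\text{ for all }j\in J\}$ has probability $\prod_j(1-t_j)$.

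The function $T^\circ=T^{-J}$ is nonrandom. Let $F_j(\lambda)=G_j\{T^\circ\ge\lambda\}$, which is nonincreasing and left-continuous, equals one at $0$ and vanishes at infinity. Let $\lambda^*\ge0$ be the largest $\lambda$ at which $F_j(\lambda)\ge t_j$ for some $j\in J$, and let $i$ be such an index at $\lambda^*$. Then
\[
a_j:=G_j\{T^\circ>\lambda^*\}\le t_j\qquad(j\in J).
\]
If $\lambda_J>\lambda^*$, a variable $j\in J$ with $T_j=\lambda_J$ has $P_j\le F_j(\lambda_J)<t_j$ by Lemma~\ref{lem:local}(b). Hence $E$ is contained in the event $E_0=\{T^\circ(\bX_j)\le\lambda^*\text{ for all }j\in J\}$. On $E_0$, the same lemma gives the equalities
\begin{equation}\label{eq:sets}
\{T>\lambda^*\}=\{T^\circ>\lambda^*\},\qquad\{T=\lambda^*\}=\{T^\circ=\lambda^*\}
\end{equation}
between subsets of $\RR^n$.

Define $P_i^\circ$ as in \eqref{eq:P} with $T^\circ$ in place of $T$. It is uniform and depends only on $(\bX_i,U_i)$. On $E_0$ there are two cases. If $T^\circ(\bX_i)=\lambda^*$, then $P_i=P_i^\circ$ by \eqref{eq:sets}. If $T^\circ(\bX_i)<\lambda^*$, then both $P_i$ and $P_i^\circ$ are at least $F_i(\lambda^*)\ge t_i$. Moreover, $P_i^\circ\ge t_i$ by itself implies $T^\circ(\bX_i)\le\lambda^*$. Therefore $E=E_1\cap\{P_j\ge t_j\text{ for all }j\ne i\}$, where
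\[
E_1=\{P_i^\circ\ge t_i\}\cap\bigcap_{j\ne i}\{T^\circ(\bX_j)\le\lambda^*\},\qquad\PP(E_1)=(1-t_i)\prod_{j\ne i}(1-a_j).
\]
Condition on $E_1$ and on $(\bX_i,U_i)$. The remaining columns are independent with laws $G_j'=G_j(\cdot\mid T^\circ\le\lambda^*)$. By \eqref{eq:sets}, $P_j=a_j+(1-a_j)P_j'$, where $P_j'$ is \eqref{eq:P} computed with $G_j'$. The induction hypothesis makes the $P_j'$ i.i.d.\ uniform. So $\PP(E\mid E_1)=\prod_{j\ne i}(1-t_j)/(1-a_j)$, as required.
\end{proof}

Any FDP bound that needs only independent uniform null $p$-values, such as the simultaneous bound for sorted $p$-values of \citet{kr20}, therefore applies to the $P_j$.

\subsection{The active set}

Variables can leave the path, so Theorem~\ref{thm:unif} does not describe the Lasso model at a given penalty. For that purpose we assume that
\begin{quote}
(G)\quad the null columns are i.i.d.\ $\mathcal N(0,\mathbf I/n)$, independent of $\by$ and the nonnull columns.
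\end{quote}
Given the data, a fresh Gaussian column $\bx$ satisfies $|\bx^\top\bth(\lambda)|\ge1$ with probability
\begin{equation}\label{eq:v}
v(\lambda)=2\Phi\big(-\sqrt n/\|\bth(\lambda)\|\big).
\end{equation}
This function is continuous, nonincreasing and vanishes at infinity. For $t\in(0,1)$, we say that $t$ is \emph{attained} if $v(\lambda)=t$ for some $\lambda>0$, and we let $\lambda(t)$ be the largest such penalty. The fit at $\lambda(t)$ solves the square-root Lasso \citep{bcw11},
\[
\text{minimize }\ \|\by-\bX\mathbf b\|+n^{-1/2}\Phi^{-1}(1-t/2)\|\mathbf b\|_1 ,
\]
because the two sets of optimality conditions coincide. If $t$ is not attained, then $\bth$ is bounded, hence constant on a maximal interval $(0,\lambda_0]$, and we put $\lambda(t)=\lambda_0$. The function $\lambda(t)$ is nonincreasing. Write $A_t=A(\lambda(t))$.

\begin{theorem}[Null selections]\label{thm:bern}
Under (G), for each $t\in(0,1)$ there are i.i.d.\ Bernoulli$(t)$ variables $B_j$, $j\in\Ho$, such that $\ind\{j\in A_t\}\le B_j$, with equality whenever $t$ is attained. In particular, if $\by$ is almost surely outside the column span of $\bX$, then
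\[
|A_t\cap\Ho|\sim\mathrm{Bin}(m,t).
\]
\end{theorem}

\begin{proof}
Put $\rho=\sqrt n/\Phi^{-1}(1-t/2)$ and $\bth_t=\bth(\lambda(t))$. We claim that $\bth_t$ is the maximizer of least norm of $\by^\top\bth$ over $\mathcal C\cap\{\|\bth\|\le\rho\}$. If $t$ is attained, then $\|\bth_t\|=\rho$, and uniqueness in \eqref{eq:dual} shows that every other feasible point has a smaller value of $\by^\top\bth$. Otherwise $\|\bth_t\|<\rho$ and $\bth_t$ solves \eqref{eq:dual} for all small $\lambda$. It is then the maximizer of least norm over all of $\mathcal C$.

This description does not involve the earlier part of the path. Adding constraints that $\bth_t$ satisfies leaves it optimal. So does removing slack ones, since a short step towards a better point would be feasible and better. Thus Lemma~\ref{lem:local}(a) holds for $\bth_t$ and $A_t$.

Let $v_t=v(\lambda(t))\le t$. Set $B_j=0$ if $j\notin A_t$ and $U_j\le(1-t)/(1-v_t)$, and $B_j=1$ otherwise. The asserted inequality and equality are immediate. For $J\subseteq\Ho$, the event that $B_j=0$ for all $j\in J$ is
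\[
\bigcap_{j\in J}\Big\{|\bX_j^\top\bth_t^{-J}|<1,\ \ U_j\le\frac{1-t}{1-v_t^{-J}}\Big\}.
\]
Given $\by$ and the columns outside $J$, these $|J|$ events are independent, each with probability $1-t$. Hence $\PP(B_j=0\text{ for all }j\in J)=(1-t)^{|J|}$ for every $J$, which determines the joint law by inclusion and exclusion. Finally, if $\by$ is outside the column span, then $\|\bth(\lambda)\|\to\infty$ as $\lambda\downarrow0$, so every $t$ is attained.
\end{proof}

When $t$ is attained, each null $j\in A_t$ almost surely has a nonzero coefficient. Otherwise we would have $\bth_t=\bth_t^{-j}$ and $|\bX_j^\top\bth_t^{-j}|=1$, an event of probability zero.

\section{Calibration using passive knockoffs}\label{sec:calib}

\subsection{A filter for a general design}

Let $\Xt\in\RR^{n\times p}$ hold one knockoff for each variable, and assume only that
\begin{quote}
(S)\quad swapping $\bX_j$ with $\Xt_j$ for any set of nulls preserves the law of $(\bX,\Xt,\by)$.
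\end{quote}
Model-X knockoffs have this property \citep{cfjl18}. We run the Lasso on $\bX$ alone, set $\widetilde T_j=T(\Xt_j)$, and define, for $\lambda>0$,
\[
\mathcal E(\lambda)=\{j:T_j\ge\lambda,\ T_j>\widetilde T_j\},\qquad
\widetilde{\mathcal E}(\lambda)=\{j:\widetilde T_j\ge\lambda,\ \widetilde T_j>T_j\}.
\]
Consider any procedure that selects either nothing, or a set $\widehat S$ for which some $\lambda>0$ satisfies
\begin{equation}\label{eq:filter}
1+|\widetilde{\mathcal E}(\lambda)|+|\widehat S\setminus\mathcal E(\lambda)|\le q|\widehat S| .
\end{equation}
Taking $\widehat S=A(\lambda)$ gives a model on the original path. Taking the largest set $\widehat S=\mathcal E(\lambda)$ that satisfies \eqref{eq:filter} at its own $\lambda$ gives the knockoff+ threshold of \citet{bc15}; we call this the \emph{passive knockoff+ filter}. With $H_k$ the number of heads in the first $k$ tosses of a fair coin, let
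\[
Z=\sup_{k\ge0}\frac{H_k}{1+k-H_k},\qquad c_*=\EE Z .
\]
We have $Z\ge1$ almost surely, and $c_*>1$. \citet{ks19} showed that $c_*\le1.93$.

\begin{theorem}[Worst-case FDR with passive knockoffs]\label{thm:filter}
Under (S), every procedure satisfying \eqref{eq:filter} has $\FDR\le c_*q$. For every $c<c_*$, there are a level $q$ and a distribution satisfying (S) under which the passive knockoff+ filter has $\FDR>cq$.
\end{theorem}

\begin{proof}
Condition on $\by$, on the nonnull pairs $(\bX_j,\Xt_j)$, and on the unordered null pairs. The labels saying which member of each null pair is real may be taken to be independent fair coins. We reveal them one at a time.

Let $J$ be the set of unrevealed nulls, so that $T^{-J}$ is known. Let $u$ be the largest value of $T^{-J}$ on the $2|J|$ unrevealed vectors, and let $j$ index the first pair in which it occurs. Since $u\ge\lambda_J$, Lemma~\ref{lem:local}(b) shows that $u$ is also the largest value of $T$ on these vectors, with the same maximizers. If both members of pair $j$ attain $u$, then $T_j=\widetilde T_j$ and we record nothing. Otherwise $T_j>\widetilde T_j$ exactly when the maximizing member is the real one. This has conditional probability $1/2$, and we record the outcome as a toss. In either case we reveal the label and continue.

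The recorded tosses, followed by independent extra ones, form an i.i.d.\ fair sequence. The nulls are revealed in nonincreasing order of $T_j\vee\widetilde T_j$. So for every $\lambda$, the numbers of nulls in $\mathcal E(\lambda)$ and $\widetilde{\mathcal E}(\lambda)$ are $H_k$ and $k-H_k$ for some $k$. As $Z\ge1$, \eqref{eq:filter} yields
\[
|\widehat S\cap\Ho|\le Z\big(1+|\widetilde{\mathcal E}(\lambda)|\big)+|\widehat S\setminus\mathcal E(\lambda)|\le Zq|\widehat S|.
\]
Thus $\FDP\le Zq$, which proves the bound. The matching example is constructed in the Appendix.
\end{proof}

\subsection{A stopping rule for the i.i.d.\ design}

Under (G), the factor $c_*$ can be avoided and no knockoffs need to be drawn. Fix $\gamma\in(0,q)$, and let $\widehat m\in\{0,\dots,p\}$ be a statistic with
\begin{equation}\label{eq:ucb}
\PP(\widehat m<m)\le\gamma/2 .
\end{equation}
The choice $\widehat m=p$ is always allowed. For $l=1,\dots,p-1$, let $b_l(k)$ be the smallest integer $b$ with $\PP(\mathrm{Bin}(k,l/p)>b)\le\gamma/(2l(l+1))$. Define
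\begin{equation}\label{eq:rule}
\widehat l=\max\big\{l:b_l(\widehat m)\le(q-\gamma)|A_{l/p}|\big\},\qquad\widehat\lambda=\lambda(\widehat l/p).
\end{equation}
We select the Lasso model $A(\widehat\lambda)$, or nothing if no $l$ qualifies.

\begin{theorem}[FDR control on the original path]\label{thm:rule}
Under (G) and \eqref{eq:ucb}, the rule \eqref{eq:rule} satisfies $\PP(\FDP>q-\gamma)\le\gamma$. In particular, $\FDR\le q$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bern} and a union bound, with probability at least $1-\gamma$ we have both $\widehat m\ge m$ and $|A_{l/p}\cap\Ho|\le b_l(m)$ for every $l$. Since $b_l$ is nondecreasing, $\FDP\le q-\gamma$ on this event. Off the event, $\FDP\le1$.
\end{proof}

\subsection{Bounding the number of nulls}

Counting variables at the bottom of the path overestimates $m$, because a positive fraction of the signals is found there too. To match the oracle we need a bound that is consistent in the linear model, and we want it to remain valid outside that model. Let $n\ge2$ and $h=\sqrt{(\log n)/2}$. Let $S_i\in\{-1,1\}$ be the sign of $y_i$, with $S_i=1$ at zero, and put
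\[
w_j=\sum_{i=1}^nS_iX_{ij},\qquad
\psi(w)=\int_{-1}^1(1-|u|)e^{h^2u^2/2}\cos(huw)\,du,\qquad\Psi=\sum_{j=1}^p\psi(w_j).
\]
Define
\[
\Delta_1=h^2n^{0.3}+h^3\sqrt{p/n},\qquad\Delta_2=n^{1/4}\big(h\sqrt p+h^2p/\sqrt n\big),
\]
and let $\widehat m$ be $\lceil\Psi+\Delta_1+\sqrt{2/\gamma}\,\Delta_2\rceil$, truncated to $[0,p]$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:m}
Suppose that the rows of $(\bX,\by)$ are i.i.d., that $\bX$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, and that (G) holds. Then $\widehat m$ satisfies \eqref{eq:ucb}. Under the working assumptions, with $\gamma=qn^{-1/4}$, we have $\widehat m/p\to1-\epsilon$ in probability.
\end{lemma}

\section{Power analysis}\label{sec:power}

Write $f=\FDP^\infty$ and $f_0=\liminf_{\lambda\downarrow0}f(\lambda)$. For $q\in(\inf f,f_0)$, the oracle penalty is positive and finite, and $f(\lambda_q^{\rm or})=q$. Call such a level \emph{regular} if $f$ takes values below $q$ arbitrarily close to $\lambda_q^{\rm or}$. Every continuity point of the monotone map $q\mapsto\lambda_q^{\rm or}$ is regular. So at most countably many levels in this interval are excluded, and none if $f$ is strictly decreasing.

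\begin{theorem}[The oracle is attained]\label{thm:power}
Apply \eqref{eq:rule} with $\gamma=qn^{-1/4}$ and the statistic $\widehat m$ of Lemma~\ref{lem:m}. Under the working assumptions, for every $\Pi$, $\delta$, $\sigma$ and every regular $q$,
\[
\widehat\lambda\to\lambda_q^{\rm or},\qquad\FDP\to q,\qquad\TPP\to\TPP^\infty(\lambda_q^{\rm or})
\]
in probability.
\end{theorem}

\begin{proof}
We first check that Lemma~\ref{lem:amp} applies to $A(\lambda)$. Almost surely the Lasso solution is unique and its support $S$ indexes linearly independent columns \citep{t13}. The vector $\bth(\lambda)$ lies on a line, possibly a single point, determined by $\by$, $\bX_S$ and the signs of the coefficients. Since $(\bX,\by)$ has a density given $\bbeta$, almost surely no point on any of these finitely many lines makes two constraints outside the corresponding $S$ tight. Hence, for all $\lambda$, the set $A(\lambda)$ exceeds the support by at most one element, and $|A(\lambda)|\le(n\wedge p)+1$.

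Next we find the limit of $v(\lambda)$ for fixed $\lambda$. Condition on $\bbeta$, $\by$ and the nonnull columns, and let $\xi_j=\ind\{j\notin A(\lambda)\}/(1-v(\lambda))$ for $j\in\Ho$. Lemma~\ref{lem:local}(a), with $J=\{j\}$ and $J=\{j,k\}$, gives $\EE\xi_j=1$ and $\EE\xi_j\xi_k=1$ for $j\ne k$. Also $0\le\xi_j\le1/(1-\bar v)$, where $\bar v=2\Phi(-\sqrt n\lambda/\|\by\|)$. The average of the $\xi_j$ thus has conditional variance at most $1/(m(1-\bar v))$, which tends to zero in probability because $\|\by\|^2/n=O_\PP(1)$. Therefore
\[
\frac{1-|A(\lambda)\cap\Ho|/m}{1-v(\lambda)}\to1,
\]
and so $v(\lambda)\to v^\infty(\lambda)$ in probability. As $v$ is monotone and $v^\infty$ is continuous, the convergence is uniform on compact sets.

Fix an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Since $v^\infty$ is strictly decreasing, with probability tending to one $v(\lambda_-/2)>v(\lambda_-)$, and then every $t$ with $\lambda(t)\ge\lambda_-$ is attained. For the same reason, any fixed open interval of penalties contains some $\lambda(l/p)$ with probability tending to one. By Hoeffding's inequality, $b_l(k)=kl/p+O(\sqrt{p\log(p/\gamma)})$ uniformly in $k$ and $l$. Lemma~\ref{lem:m} then gives $b_l(\widehat m)/p=(1-\epsilon)l/p+o_\PP(1)$ uniformly in $l$. Consequently
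\begin{equation}\label{eq:ratio}
\frac{b_l(\widehat m)}{|A_{l/p}|}=f(\lambda(l/p))+o_\PP(1),\quad\text{uniformly over }l\text{ with }\lambda(l/p)\in[\lambda_-,\lambda_+].
\end{equation}

It remains to exclude the bottom of the path. If $\lambda(l/p)<\lambda_-$, then $l/p\ge v(\lambda_-)$. Uniformly over such $l$,
\begin{equation}\label{eq:bottom}
\frac{b_l(\widehat m)}{|A_{l/p}|}\ge\frac{(1-\epsilon)v^\infty(\lambda_-)}{\delta\wedge1}-o_\PP(1)
=f(\lambda_-)\frac{R^\infty(\lambda_-)}{\delta\wedge1}-o_\PP(1).
\end{equation}
By \eqref{eq:se} and $\tau\ge\sigma$, we have $\alpha(1-R^\infty/\delta)\to0$ as $\lambda\downarrow0$. Every sequence $\lambda\downarrow0$ therefore has a subsequence along which either $R^\infty\to\delta$, or $\alpha\to0$ and $R^\infty\ge2\Phi(-\alpha)\to1$. Since $f_0>q$, we can fix $\lambda_-<\lambda_q^{\rm or}$ so that the constant in \eqref{eq:bottom} exceeds $q$.

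Let $a>0$ be small and $\lambda_+=\lambda_q^{\rm or}+a$. The minimum of $f$ on $[\lambda_-,\lambda_q^{\rm or}-a]$ exceeds $q$. By \eqref{eq:ratio} and \eqref{eq:bottom}, with probability tending to one no $l$ with $\lambda(l/p)\le\lambda_q^{\rm or}-a$ qualifies in \eqref{eq:rule}. By regularity, $f$ is below a constant smaller than $q$ on some open subinterval of $(\lambda_q^{\rm or},\lambda_+)$. As $\gamma\to0$, some $l$ with $\lambda(l/p)$ in that subinterval qualifies with probability tending to one. Hence $\widehat\lambda\to\lambda_q^{\rm or}$, and the uniform convergence in Lemma~\ref{lem:amp} gives the other two limits.
\end{proof}

\section{Discussion}

The oracle of \citet{wbc17} was introduced as a benchmark requiring knowledge of $\Pi$ and $\sigma$. Theorems~\ref{thm:rule} and~\ref{thm:power} show that its performance is available without that knowledge, from a rule whose FDR guarantee holds for any conditional law of the response. The power statement is asymptotic, and the bound of Lemma~\ref{lem:m} converges slowly. At moderate sizes one would use $\widehat m=p$.

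The null $p$-values of Theorem~\ref{thm:unif} are independent of each other, but they need not be independent of the nonnull ones. A null that enters can affect which signals enter later, and the example behind Theorem~\ref{thm:filter} exploits this feedback. That example does not have i.i.d.\ rows. We do not know whether $c_*$ can be lowered when the rows are i.i.d., or whether the uncorrected Benjamini--Hochberg procedure applied to the $P_j$ controls the FDR for a Gaussian design.

\appendix
\section{Proofs}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:filter}]
Fix integers $1\le N<L$ and let $q=1/L$. We build a path on which $N$ nulls toss their coins in turn, and a batch of signals enters whenever the ratio $H_k/(1+k-H_k)$ sets a record. We use time $s=1/\lambda$, and write $s_x=1+x/(2N^2)$. All vectors $e_k$, $f_k$, $g_j^\pm$ below are distinct members of an orthonormal basis.

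\emph{The nulls.} Let $\omega_1,\dots,\omega_N$ be independent fair bits. Null pair $k$ is $(e_k,0)$ if $\omega_k=1$ and $(0,e_k)$ otherwise. There are also $N$ null pairs $(f_k,f_k)$, which are always tied and never counted. Put $\by_0=e_0+\sum_{k=1}^N(e_k+f_k)/s_k$. Let $u^\circ(s)$ be the dual path for the response $\by_0$ and the null columns alone. Its $e_0$ coordinate is $s$, and its $f_k$ coordinate is $1\wedge(s/s_k)$. Its $e_k$ coordinate is $1\wedge(s/s_k)$ if $\omega_k=1$, and $s/s_k$ otherwise.

Set $d_{k,1}=e_k-f_k$ and $d_{k,0}=e_0/s_k-e_k$. For a word $a\in\{0,1\}^i$ with $1\le i\le N$, let $\ell_a=e_0/s_{i+1/2}-\sum_{k\le i}d_{k,a_k}$. Then
\[
\ell_a^\top u^\circ(s)=\frac{s}{s_{i+1/2}}-\sum_{k\le i}\Big(\frac s{s_k}-1\Big)_+\ind\{\omega_k\ne a_k\}.
\]
If $a$ is a prefix of $\omega$, this increases linearly and crosses $1$ at $s_{i+1/2}$. Otherwise it stays in $[-1/2,\,s_i/s_{i+1/2}]$ for $0\le s\le s_{N+1}$.

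\emph{The nonnulls.} Write $|a|_1$ and $|a|_0$ for the numbers of ones and zeros in $a$. Call $a$ a \emph{record} if $|a|_1/(1+|a|_0)$ exceeds the same ratio for all its proper prefixes, including the empty one. Attach variables to each record $a$, in such a number that $a$ and its record prefixes together carry $L(1+|a|_0)$ variables. For a variable $j$ attached to $a$, draw an independent fair sign $\nu_j$ and set
\[
\bX_j=\ell_a+Cg_j^{\nu_j},\qquad\Xt_j=\ell_a+Cg_j^{-\nu_j},
\]
where $C$ is large. Finally add \emph{stoppers}, more numerous than all the other variables together, with $\bX_j=g_j^{\nu_j}$ and $\Xt_j=g_j^{-\nu_j}$ for further independent signs. The response is
\[
\by=\by_0+C^{-2}\sum_{j\text{ attached}}g_j^{\nu_j}+s_{N+1}^{-1}\sum_{j\text{ stopper}}g_j^{-\nu_j}.
\]
It determines every $\nu_j$ and does not involve $\omega$. So the nulls are as stated, and (S) holds.

\emph{The path.} Let $u(s)$ be the component of the dual solution in the span of the $e_k$ and $f_k$. Extend $u^\circ(s)$ by the coordinate $-\ell_a^\top u^\circ(s)/C$ along $g_j^{\nu_j}$ for each $j$ attached to a record $a$, and by the coordinates of $s\by$ elsewhere. This point is feasible, so
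\[
\|u(s)-s\by_0\|^2\le\|u^\circ(s)-s\by_0\|^2+O(C^{-2}).
\]
Since $u^\circ(s)$ is the projection of $s\by_0$ on a convex set containing $u(s)$, we get $\|u(s)-u^\circ(s)\|=O(C^{-1})$, uniformly for $s\le s_{N+1}$ and over the finitely many labelings.

The vector $s\by-\bth$ lies in the span of the active columns. For $j$ attached to $a$, this gives $\Xt_j^\top\bth=\ell_a^\top u(s)$, and $\bX_j^\top\bth=\ell_a^\top u(s)+s/C$ until $j$ enters. Take $C$ large. If $a$ is a prefix of $\omega$ of length $i$, then $j$ enters during $(s_i,s_{i+1})$, strictly before its knockoff. If $a$ is not a prefix, neither member enters by time $s_{N+1}$. No column involving $e_k$ is active before $s_k$, so the passive entry time of $e_k$ is exactly $1/s_k$. The knockoffs of the stoppers enter at time $s_{N+1}$, and the stoppers themselves never enter. No threshold from that time on satisfies \eqref{eq:filter}.

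\emph{The FDP.} Suppose that $\omega\ne0$, and let $a$ be its last record prefix. Just after the variables attached to $a$ have entered, $|\mathcal E|=L(1+|a|_0)+|a|_1$ and $|\widetilde{\mathcal E}|=|a|_0$, so \eqref{eq:filter} holds. The next bit, if there is one, is a zero, since a one would set a new record. From its time on \eqref{eq:filter} fails, because no further signals arrive before $s_{N+1}$ and $N<L$. Hence
\[
\FDP=\frac{|a|_1}{L(1+|a|_0)+|a|_1}\ge\frac{q}{1+N/L}\,\max_{k\le N}\frac{H_k}{1+k-H_k},\qquad H_k=\sum_{i\le k}\omega_i .
\]
The lower bound is trivially true when $\omega=0$. Take expectations, and let $L\to\infty$ and then $N\to\infty$. By monotone convergence, the lower bound on $\FDR/q$ tends to $c_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:m}]
Let $\mu_j=\EE w_j$, which is zero for a null, and let
\[
\kappa(x)=\int_{-1}^1(1-|u|)\cos(ux)\,du=\Big(\frac{\sin(x/2)}{x/2}\Big)^2 .
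\]
We will show that
\begin{equation}\label{eq:bv}
\Big|\EE\Psi-\sum_j\kappa(h\mu_j)\Big|\le\Delta_1,\qquad\mathrm{Var}(\Psi)\le\Delta_2^2 .
\end{equation}
Since $\sum_j\kappa(h\mu_j)\ge m$, Chebyshev's inequality then gives \eqref{eq:ucb}.

For the mean, fix $|t|\le h$ and put $a=t/\sqrt n\in[-1,1]$, $\zeta_j=\sqrt nX_{1j}$, $g(x)=e^{a^2/2}\sin(ax)$ and $c_j=\EE[S_1g(\zeta_j)]$. As $S_1=\pm1$ and the rows are i.i.d.,
\[
e^{t^2/2}\,\EE e^{\mathrm itw_j}=(1+\mathrm ic_j)^n .
\]
The $g(\zeta_j)$ are independent and centered, with
\[
\EE g(\zeta_j)^2=\sinh(a^2)\le1.2a^2,\qquad\EE\big(g(\zeta_j)-a\zeta_j\big)^2=\sinh(a^2)-a^2\le a^6 .
\]
Also $t\mu_j=na\,\EE[S_1\zeta_j]$. Bessel's inequality, applied to $S_1$, gives $n\sum_jc_j^2\le1.2t^2$ and $\sum_j(nc_j-t\mu_j)^2\le t^6/n$. Using $|(1+\mathrm ic)^n-e^{\mathrm inc}|\le\frac12nc^2e^{nc^2/2}$ for real $c$, we obtain
\[
\sum_j\big|e^{t^2/2}\,\EE e^{\mathrm itw_j}-e^{\mathrm it\mu_j}\big|\le0.6t^2e^{0.6t^2}+|t|^3\sqrt{p/n}\le\Delta_1 .
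\]
Set $t=hu$, take real parts and integrate against $(1-|u|)\,du$. This proves the first half of \eqref{eq:bv}.

For the variance, let $w_j^{(i)}$ and $\Psi^{(i)}$ be computed without row $i$. By Taylor's theorem,
\[
|\Psi-\Psi^{(i)}|\le\Big|\sum_j\psi'(w_j^{(i)})X_{ij}\Big|+\tfrac12\|\psi''\|_\infty\sum_jX_{ij}^2 .
\]
Here $\|\psi'\|_\infty\le hn^{1/4}$ and $\|\psi''\|_\infty\le h^2n^{1/4}$, and row $i$ is independent of the $w_j^{(i)}$. The right side therefore has $L^2$ norm at most $n^{1/4}(h\sqrt{p/n}+h^2p/n)=\Delta_2/\sqrt n$. The Efron--Stein inequality $\mathrm{Var}(\Psi)\le\sum_i\EE(\Psi-\Psi^{(i)})^2$ proves the second half.

Under the working assumptions, apply \eqref{eq:bv} conditionally on $\bbeta$. We have $\Delta_1+\sqrt{2/\gamma}\,\Delta_2=O(n^{7/8}\log n)=o(p)$. Moreover $\mu_j=\sqrt{2/\pi}\,\beta_j/\sigma_y$, where $\sigma_y^2=\sigma^2+\|\bbeta\|^2/n$ has a finite limit. Since $0\le\kappa(x)\le1\wedge4x^{-2}$ and $h\to\infty$, the nonnulls contribute $o_\PP(p)$ to $\sum_j\kappa(h\mu_j)$. Thus $\widehat m=m+o_\PP(p)$, and $m/p\to1-\epsilon$.
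\end{proof}

\end{document}
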